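# The price of subgroup discovery in the change-plane Cox model

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how accurately the regression coefficients of the change-plane Cox model can be estimated when the subgroup must be learned from $p$ markers with an unrestricted distribution. The answer depends on the censoring. If censoring may depend on the markers, even only through the subgroup, then the minimax rate for the subgroup effect and the treatment interaction is $n^{-1/2}+p\log n/n$ whenever $p\le n^{1-\alpha}$ for a fixed $\alpha>0$. Root-$n$ inference is therefore impossible beyond $p\asymp n^{1/2}/\log n$. If censoring is independent of the markers, we construct an estimator that is root-$n$ consistent and asymptotically normal for every $p=o(n)$. It can be attached to any estimator of the plane whose misclassification rate vanishes, however slowly. The threshold then appears as a jump in the efficiency bound. Below it, the bound is that of a Cox model with known subgroups. Above it, the bound is that of a Cox model with two further, explicit time-dependent covariates, and our estimator attains it.

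*Some key words*: Corrected score; Growing dimension; Local asymptotic minimax bound; Moment matching; Subgroup discovery.

## 1. Introduction

A subgroup found by searching over many markers is useful only if the effects attributed to it can be trusted. This paper asks how much accuracy the search costs. We work in the model of Wei & Kosorok (2018), with markers $X\in\mathbb R^p$ and further covariates $V=(Z,U)$ of fixed dimension. The subgroup indicator is $G=1(\omega^{T}X\ge\gamma)$, with $(\omega,\gamma)$ unknown.

*Assumption* 1. Given $(X,V)$, the survival time $T^\circ$ has hazard
$$\exp(\beta_1^TZ+\beta_2G+\beta_3^TZG+\beta_4^TU)\,\lambda(t),$$
where $\beta\in\mathbb R^q$ and $\lambda$ are unknown.

*Assumption* 2. The censoring time $C$ is independent of $T^\circ$ given $(X,V)$.

*Assumption* 3. The markers $X$ are independent of $V$.

The data are $n$ independent copies of $(X,O)$, where $O=(V,T,\delta)$, $T=\min(T^\circ,C)$ and $\delta=1(T^\circ\le C)$. When $Z$ is a treatment, $\beta_3$ measures how its effect differs between the subgroups.

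Wei & Kosorok (2018) proved consistency of a sieve estimator of the plane. They reported overfitting at moderate $p$ and left inference for $\beta$ open. For fixed $p$, distribution theory is now available from Deng et al. (2022), who extend Pons (2003). Kang et al. (2022) and Ohnishi & Li (2026) treat uncensored regression. In these works the plane is learned so quickly that the coefficients behave as if $G$ were observed.

For growing $p$, the closest work is Mukherjee et al. (2021), on an uncensored two-level regression. They obtain the minimax rate for the plane, and root-$n$ estimators of the levels when $p\log(n/p)$ is below $n^{1/2}$. They remark that the parametric rate cannot be recovered otherwise. In a latent class setting, Luo et al. (2026) show that plug-in inference needs a misclassification rate of $o(n^{-1/2})$. We know of no earlier result that decides whether this barrier belongs to the change-plane problem or only to plug-in methods.

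We show that it belongs to the problem when censoring may depend on the markers. Under independent censoring it can be removed, at a cost in variance that we identify exactly. Table 1 collects the results. The upper bounds need no linearity, continuity, margin or moment condition on $X$.

Table 1. *Optimal accuracy for $(\beta_2,\beta_3)$. The matrices $\mathcal I$ and $\Sigma$ are defined in § 2·3*

| Censoring | $p\log n\ll n^{1/2}$ | $p\log n\gg n^{1/2}$ |
|---|---|---|
| Independent of $X$ | covariance $\mathcal I^{-1}/n$ | covariance $\Sigma/n$, for $p=o(n)$ |
| Dependent on $X$ | covariance $\mathcal I^{-1}/n$ | error of order $p\log n/n$, for $p\le n^{1-\alpha}$ |

## 2. Methodology

### 2·1. *Overview*

For $g=0,1$ put $W_g=(Z,g,gZ,U)$, $\eta_g=\beta^TW_g$ and $\pi_g=\mathrm{pr}(G=g)$. Let $\Delta=\eta_1-\eta_0=\beta_2+\beta_3^TZ$. Write $Y(t)=1(T\ge t)$, $N(t)=\delta1(T\le t)$, $\Lambda(t)=\int_0^t\lambda$ and
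$$dM_g=dN-Ye^{\eta_g}\,d\Lambda .$$
Time integrals run over the study period $[0,\tau]$, and $\mathbb P_n$ is the sample average.

We distinguish three kinds of censoring, modelled on the three mechanisms simulated by Wei & Kosorok (2018).

**Definition 1.** *Censoring is independent if $C$ and $X$ are independent given $V$. It is subgroup censoring if they are independent given $(G,V)$. It is arbitrary if only Assumption 2 is imposed.*

Let $L_n(b,G')$ be $n^{-1}$ times the log partial likelihood with linear predictor $b^TW_{G'}$. The partial likelihood estimator $(\hat\beta_{\rm PL},\hat G_{\rm PL})$ maximizes $L_n$ over $b$ in a parameter set $\mathcal B$ and over all half-space indicators $G'$. The oracle estimator $\hat\beta_{\rm O}$ maximizes $L_n(\cdot\,,G)$ over $\mathcal B$. Our new estimator learns the plane from a small pilot sample and treats its two error rates as unknown parameters.

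### 2·2. *Correcting the score*

Let $\hat G$ be a classifier based on $X$ and fitted to the pilot sample. Enter each remaining individual in both subgroups, with signed weights
$$w_g(\kappa)=1(\hat G=g)-\kappa_g1(\hat G\ne g)\qquad(g=0,1).$$
Under subgroup censoring, $O$ is independent of $X$ given $G$. At
$$\kappa_g^0=\frac{\mathrm{pr}(\hat G=g\mid G\ne g)}{\mathrm{pr}(\hat G\ne g\mid G\ne g)}$$
we have $E\{w_g(\kappa^0)\mid G\neq g\}=0$. Hence, conditionally on the pilot sample,
$$E\Big\{w_g(\kappa^0)\int\phi(t,V)\,dM_g(t)\Big\}=0\qquad\text{for every bounded }\phi. \tag{1}$$

Given functions $\hat H_g(t)$ of $(t,V)$ with values in $\mathbb R^{q+2}$, define on the remaining sample
$$S^{(0)}(t)=\mathbb P_n\sum_gw_g(\kappa)Y(t)e^{b^TW_g},\qquad S^{(1)}(t)=\mathbb P_n\sum_gw_g(\kappa)Y(t)e^{b^TW_g}\hat H_g(t),$$
$$\Psi_n(b,\kappa)=\mathbb P_n\sum_gw_g(\kappa)\int\Big\{\hat H_g(t)-\frac{S^{(1)}(t)}{S^{(0)}(t)}\Big\}dN(t). \tag{2}$$

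Corrected scores of this kind were developed by Zucker & Spiegelman (2008), with error rates that are known or estimated from validation or replicate data. Wan et al. (2019) use corrected scores and mixture likelihoods for biomarker subgroups. Here $G$ is never observed, and the two extra equations in (2) estimate $\kappa$ from the departure from proportional hazards that misclassification causes.

### 2·3. *Choice of the two extra equations*

Let $y_g(t)=\mathrm{pr}(T\ge t\mid G=g,V)$ and $R=y_1/y_0$. Define
$$D_0=(e^{\Delta}-1)R,\qquad D_1=(e^{-\Delta}-1)/R,\qquad H_g=\{W_g,\ (1-g)D_0,\ gD_1\}. \tag{3}$$
Under independent censoring the censoring distribution cancels, and
$$R(t)=\exp\{-(e^{\eta_1}-e^{\eta_0})\Lambda(t)\}. \tag{4}$$
With $\bar H=E(H_GYe^{\eta_G})/E(Ye^{\eta_G})$, set
$$J=E\int(H_G-\bar H)(H_G-\bar H)^T\,Ye^{\eta_G}\,d\Lambda .$$
This is the Cox information after two time-dependent covariates have been added with coefficient zero. Its leading $q\times q$ block is the oracle information $\mathcal I$. Let $\Sigma$ be the leading $q\times q$ block of $J^{-1}$.

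*Algorithm* 1. The corrected estimator under independent censoring.

1. Estimate the plane from the first $n_0$ observations, obtaining $\hat G$.
2. On those observations, maximize the partial likelihood with labels $\hat G$ over $\mathcal B$. Call the result $\tilde\beta$, and let $\tilde\Lambda$ be the Breslow estimator.
3. Form $\hat H_g$ by substituting $(\tilde\beta,\tilde\Lambda)$ in (3) and (4).
4. On the other observations, find the root $(\hat\beta,\hat\kappa)$ of (2) nearest to $(\tilde\beta,0)$. Use $(\tilde\beta,0)$ if there is none.
5. Put $\hat J=\mathbb P_n\,\delta\,v(T)$, where $v(t)$ is the covariance matrix of $\hat H_{\hat G}(t)$ in the risk set at $t$ under the weights $\exp(\hat\beta^TW_{\hat G})$.
6. Return $\hat\beta$ and the leading block $\hat\Sigma$ of $\hat J^{-1}$.

## 3. Rates of convergence

The dimension and the true distribution may vary with $n$. Fix $c_0>0$.

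*Condition* 1. The vector $\beta$ lies in a fixed compact convex set $\mathcal B$ on which $(\beta_2,\beta_3)$ never vanishes.

*Condition* 2. We have $\min(\pi_0,\pi_1)\ge c_0$ and $\|V\|\le1/c_0$, and all eigenvalues of $\mathrm{cov}(V)$ are at least $c_0$.

*Condition* 3. We have $C\le\tau$, $\mathrm{pr}(C=\tau\mid X,V)\ge c_0$ and $c_0\le\Lambda(\tau)\le1/c_0$.

Condition 1 makes the subgroups distinct. It also fixes their labels, since exchanging them reverses the sign of $(\beta_2,\beta_3)$. Let $\mathcal P_{\rm I}\subset\mathcal P_{\rm S}\subset\mathcal P_{\rm A}$ be the classes satisfying Assumptions 1–3 and Conditions 1–3 with independent, subgroup and arbitrary censoring. Put $r_n=(p/n)\log(en/p)$.

**Theorem 1 (Rate of the partial likelihood estimator).** *Along any sequence in $\mathcal P_{\rm A}$ with $p=o(n)$, the misclassification probability of $\hat G_{\rm PL}$ is $O_P(r_n)$, and*
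$$\hat\beta_{\rm PL}=\hat\beta_{\rm O}+O_P(r_n),\qquad \hat\beta_{\rm O}=\beta+O_P(n^{-1/2}).$$

The theorems are proved in the Appendix. The classification rate in Theorem 1 is the censored analogue of those in Massart & Nédélec (2006) and Mukherjee et al. (2021). The next result shows that no debiasing can remove the term $r_n$.

For lower bounds we fix a *reference model*. It consists of an interior point $\beta^*$ of $\mathcal B$, a baseline hazard $\lambda^*$, proportions $\pi_g^*$, and a distribution for $(V,C)$, independent of $G$, that satisfy Conditions 2 and 3. We take $c_0$ sufficiently small, depending on this model.

**Theorem 2 (Minimax rate under dependent censoring).** *Suppose that $\Delta$ is bounded below by a positive constant in the reference model, and that $p\le n^{1-\alpha}$ for a fixed $\alpha>0$. Let $\psi(\beta)$ be any nonzero linear combination of the entries of $(\beta_2,\beta_3)$. There is $c>0$ such that the following hold.*

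(i) *With the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\hat\psi}\ \sup_{\mathcal P_{\rm S}}\ \mathrm{pr}\Big\{|\hat\psi-\psi(\beta)|\ge c\Big(\frac1{n^{1/2}}+\frac{p\log n}{n}\Big)\Big\}\ge\frac13 .$$

(ii) *Let $Z$ be present, $\beta_3^*=0$ and $p\log n\ge n^{1/2}$. Over $\mathcal P_{\rm S}$, the minimum power of any test of $\beta_3=0$ against $\|\beta_3\|\ge cp\log n/n$ exceeds its size by at most $o(1)$.*

(iii) *Over $\mathcal P_{\rm A}$, both statements remain true if the law of $(G,V,T^\circ,C)$ must lie within any fixed positive total variation distance of the reference. The constant $c$ then depends on that distance.*

Theorems 1 and 2 match, including the logarithm. The rate resembles the one found by Cai & Guo (2017) for a coefficient in sparse regression, but the cause is different. Suppose that low-risk individuals drop out just fast enough to have the same at-risk curve as high-risk individuals. A small admixture of the former among the latter then looks exactly like a change in $\beta$. The main step of the proof shows that a half-space in $\mathbb R^p$ can imitate a random admixture of order $p\log n/n$.

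Independent censoring excludes this possibility. We first state the positive result for a general pilot.

*Condition* 4. The quantities $\hat G$, $\tilde\beta$ and $\hat H_g$ are computed from $n_0=o(n)$ observations. With probability tending to one, the $\hat H_g$ are bounded by a constant. Each of $\tilde\beta-\beta$, $\mathrm{pr}(\hat G\ne G)$ and $E\int\|\hat H_g-H_g\|^2d\Lambda$ tends to zero in probability, the last two being computed given the pilot sample. The eigenvalues of $J$ are bounded away from zero.

No rate of convergence is required.

**Theorem 3 (Asymptotic normality of the corrected estimator).** *Along any sequence in $\mathcal P_{\rm S}$ for which Condition 4 holds, steps 4–6 of Algorithm 1 give $\hat\Sigma-\Sigma\to0$ in probability, and $n^{1/2}\hat\Sigma^{-1/2}(\hat\beta-\beta)$ converges in distribution to a standard normal vector.*

**Corollary 1 (Root-$n$ inference for all $p=o(n)$).** *Consider any sequence in $\mathcal P_{\rm I}$. Suppose that $p/n_0\to0$ and $n_0/n\to0$, and that the misclassification probability in step 1 of Algorithm 1 is $o_P(1)$. Then the conclusion of Theorem 3 holds. For every $p=o(n)$, these requirements are met by the partial likelihood estimator with $n_0=\lceil(np)^{1/2}\rceil$.*

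*Proof.* The last claim follows from Theorem 1. By (A2), the proportion of mislabelled pilot observations is $o_P(1)$, so (A4) gives $\tilde\beta-\beta=o_P(1)$. The denominator of the Breslow estimator is then uniformly within $o_P(1)$ of its value at $(\beta,G)$, and is bounded below with probability tending to one. Thus $\tilde\Lambda$ and $\hat H_g$ are uniformly consistent.

It remains to bound $J$ below. By (4), $H_g$ depends on time only through $x=\Lambda(t)$. Since $E(Ye^{\eta_G}\mid G,V)$ is bounded below, there is $c>0$ with
$$u^TJu\ge c\int_0^{c_0}\mathrm{var}(u^TH_G)\,dx .$$
Suppose that this integral vanishes at $u=(b,a_0,a_1)$. Take a support point of $V$ with $\Delta\ne0$, which exists by Conditions 1 and 2. There $a_1D_1-a_0D_0$ is constant in $x$. As $D_0$ and $D_1$ are nonzero multiples of distinct nonconstant exponentials, $a_0=a_1=0$. Then $\mathrm{var}(b^TW_G)=0$, so $b=0$.

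The integral is continuous in the unit vector $u$, in $(\beta,\pi_1)$, and in the law of $V$ under weak convergence. These range over a compact set, so the integral has a positive minimum. □

In fixed dimension, Corollary 1 applies to the sieve estimator of Wei & Kosorok (2018) under the conditions of their consistency result. It thus supplies Wald tests and intervals for $\beta$ based on that estimator.

## 4. Efficiency

The covariance $\Sigma$ is at least $\mathcal I^{-1}$. We now show that the excess is unavoidable once $p\log n\gg n^{1/2}$.

Let $\mathcal N_n(m)$ consist of the members of $\mathcal P_{\rm I}$ in which $(V,C)$ has its reference law and
$$\|\beta-\beta^*\|\le mn^{-1/2},\qquad e^{-mn^{-1/2}}\lambda^*\le\lambda\le e^{mn^{-1/2}}\lambda^*,\qquad|\pi_1-\pi_1^*|\le1/\log n .$$
The plane and the law of $X$ are otherwise free. Let $\ell\ge0$ be a bounded continuous loss with convex, symmetric sublevel sets.

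**Definition 2.** *The local minimax risk is*
$$\mathcal R=\lim_{m\to\infty}\ \liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{\mathcal N_n(m)}E\,\ell\{n^{1/2}(\check\beta-\beta)\}.$$

**Theorem 4 (Jump in the efficiency bound).** *Evaluate $\mathcal I$ and $\Sigma$ at the reference model.*

(i) *If $p\log n=o(n^{1/2})$, then $\mathcal R=E\,\ell\{N(0,\mathcal I^{-1})\}$, and $\hat\beta_{\rm PL}$ attains it.*

(ii) *If $p\log n/n^{1/2}\to\infty$ and $p=o(n)$, then $\mathcal R=E\,\ell\{N(0,\Sigma)\}$, and the estimator of Corollary 1 attains it.*

Beyond the threshold, therefore, a search over $p$ markers costs exactly two nuisance parameters, whatever the value of $p$.

The two covariances differ whenever $\Delta>0$ almost surely, because the entry of $J$ that pairs $G$ with $(1-G)D_0$ is then negative. The difference can be large. Take the model without $V$, so that $q=1$ and $1/\Sigma=\min\{u^TJu:u_1=1\}$. The choice $u^TH_g=g+a(1-g)R$ gives $1/\Sigma\le\mathcal I\sup_t\{1-aR(t)\}^2$. Setting $a=2/\{1+R(\tau)\}$ yields
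$$\Sigma\ge\Big\{\frac{1+R(\tau)}{1-R(\tau)}\Big\}^2\,\mathcal I^{-1}.$$
If 60% of one subgroup and 30% of the other survive to $\tau$, the optimal variance rises by a factor of at least nine.

The marker distributions that give the sharp logarithm are specially constructed. Both phenomena also occur in a familiar design, at slightly larger $p$.

**Theorem 5 (One binary marker and Gaussian markers).** *Restrict $X$ to have the known law of $(S,X')$, where $S$ is Bernoulli with mean $\pi_1^*$ and $X'$ is an independent standard normal vector. Suppose that $p/n^{1/2}\to\infty$. Then $\mathcal R\ge E\,\ell\{N(0,\Sigma)\}$. For a reference model and $\psi$ as in Theorem 2, no estimator of $\psi(\beta)$ is uniformly root-$n$ consistent under subgroup censoring.*

## 5. Future work

We have not determined the efficiency constant when $p\log n\asymp n^{1/2}$, or the exact rate under dependent censoring when $p=n^{1-o(1)}$. The lower bounds do not rule out oracle accuracy under further restrictions on $X$, such as elliptical symmetry. The corrected estimator relies on Assumption 3, without which its two error rates become functions of $V$. Condition 1 also excludes the case in which no subgroup exists. Finally, the results are asymptotic, and the behaviour of Algorithm 1 at the sample sizes of clinical trials remains to be studied.

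## Appendix

Throughout, $c$ and $K$ are positive constants, free of $n$ and $p$, whose values may change.

### *Proof of Theorem 1*

For a candidate $(b,G')$, let $u=b^TW_{G'}-\beta^TW_G$, $d=\mathrm{pr}(G'\ne G)$ and $d_n=\mathbb P_n1(G'\ne G)$.

*Step 1: identification.* We claim that, for every constant $a$,
$$E(u-a)^2\ge c(\|b-\beta\|^2+d). \tag{A1}$$
Put $\zeta_g=(g\beta_2,\beta_1+g\beta_3,\beta_4)$ and $\zeta_g'=(gb_2-a,b_1+gb_3,b_4)$. On $\{G=g,G'=g'\}$ we have $u-a=(\zeta'_{g'}-\zeta_g)^T(1,V)$. By Assumption 3 and Condition 2, $E(u-a)^2\ge c\sigma$, where
$$\sigma=\sum_{g,g'}\mathrm{pr}(G=g,G'=g')\,\|\zeta'_{g'}-\zeta_g\|^2 .$$
The right side of (A1) is bounded, so we may assume that $\sigma$ is below a small constant.

For each $g$ there is $j(g)$ with $\|\zeta'_{j(g)}-\zeta_g\|^2\le2\sigma/c_0$. Condition 1 gives $\|\zeta_1-\zeta_0\|\ge c$, which excludes $j(0)=j(1)$. By convexity it also gives $\|(\zeta_1-\zeta_0)+(\zeta_1'-\zeta_0')\|\ge c$, which excludes $j(g)=1-g$. Hence $j(g)=g$. It follows that $\|b-\beta\|^2\le K\sigma$ and $\|\zeta'_{1-g}-\zeta_g\|\ge c$. The latter gives $d\le K\sigma$, proving (A1).

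*Step 2: empirical version.* We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) in the following form. If a class of sets picks out at most $\exp\{O(nr_n)\}$ subsets of any $2n$ points, then with probability tending to one all its members satisfy
$$P(A)/2-Kr_n\le\mathbb P_n(A)\le2P(A)+Kr_n. \tag{A2}$$
The sets $\{G'\ne G\}$ and $\{T\ge\tau,(u-a)^2>x\}$ are Boolean combinations of boundedly many half-spaces in $X$, half-spaces in $V$ and fixed sets. By Sauer's lemma they qualify. Integrating (A2) over $x$, and using (A1) and $\mathrm{pr}(T\ge\tau\mid X,V)\ge c$, we obtain for all candidates
$$\min_a\mathbb P_nY(\tau)(u-a)^2\ge c(\|b-\beta\|^2+d)-Kr_n. \tag{A3}$$

*Step 3: the classification rate.* Let $E_t$ be the sample average with weights proportional to $Y(t)e^{\eta_G}$. Put $\mathcal U(u)=\mathbb P_n\int(u-E_tu)\,dM_G$. Then
$$L_n(b,G')-L_n(\beta,G)=\mathcal U(u)-\int\log E_t\exp(u-E_tu)\ \mathbb P_ndN(t).$$
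As $u$ is bounded, the integrand is at least $cE_t(u-E_tu)^2$, and hence at least a constant times the left side of (A3). Also $\mathbb P_n\delta\ge c$ with probability tending to one.

Now $u=(b-\beta)^TW_G+(G'-G)(b_2+b_3^TZ)$, and $\mathcal U(W_G)=O_P(n^{-1/2})$. Given the covariates, each coordinate of $n\,\mathcal U\{(G'-G)(1,Z)\}$ is the terminal value of a martingale with jumps at most $K$ and predictable variation at most $v=Knd_n$. Its modulus exceeds $x$ with probability at most $2\exp\{-x^2/(2v+2Kx)\}$ (van de Geer, 1995, Lemma 2.1). There are at most $\exp(Knr_n)$ labellings of the sample. By a union bound and (A2), with probability tending to one,
$$\|\mathcal U\{(G'-G)(1,Z)\}\|\le K\{(dr_n)^{1/2}+r_n\}\qquad\text{for all }G'.$$
At the maximizer, therefore,
$$c(\|b-\beta\|^2+d)\le O_P(n^{-1/2})\|b-\beta\|+K(dr_n)^{1/2}+Kr_n .$$
Thus $d$ and $d_n$ are $O_P(r_n)$.

*Step 4: comparison with the oracle.* The eigenvalues of $\mathrm{cov}(W_G)$ are bounded below. Bounding risk-set variances as in Step 3 shows that, with probability tending to one, $L_n(\cdot\,,G)$ is strongly concave on $\mathcal B$ with a fixed modulus. Its gradient at $\beta$ is $\mathcal U(W_G)$, so $\hat\beta_{\rm O}-\beta=O_P(n^{-1/2})$.

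On the event $\mathbb P_nY(\tau)\ge c$, the gradients of $L_n(\cdot\,,G')$ and $L_n(\cdot\,,G)$ differ by at most $Kd_n$. If $b$ maximizes the former, adding the two first-order conditions on the convex set $\mathcal B$ gives $c\|b-\hat\beta_{\rm O}\|^2\le Kd_n\|b-\hat\beta_{\rm O}\|$. Hence, simultaneously for all $G'$,
$$\|b-\hat\beta_{\rm O}\|\le Kd_n. \tag{A4}$$
This completes the proof. □

### *A half-space that imitates random contamination*

The following lemma drives Theorems 2 and 4. Its proof draws on moment-matched priors (Lepski et al., 1999; Cai & Low, 2011), overlap bounds for planted submatrices (Butucea & Ingster, 2013), neighbourliness of the moment curve (Gale, 1963), and random projection of classifiers with a margin (Arriaga & Vempala, 2006).

**Lemma A1.** *Fix $\alpha>0$ and $K_*<\infty$, and let $n^{1/3}\le p\le n^{1-\alpha}$. There is $c>0$ such that, for large $n$, one can construct a finite set $\mathcal X$, a random injection $\Phi:\mathcal X\to\mathbb R^p$, and random sets $A_\varepsilon\subset\mathcal X$ independent of $\Phi$, for $0\le\varepsilon\le\bar\varepsilon=cp\log n/n$. They have the following properties, uniformly in $\varepsilon$.*

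(i) *With probability tending to one, $|A_\varepsilon|\le n^{-\alpha/2}|\mathcal X|$, and some $\omega$ satisfies $\omega^T\Phi>0$ on $A_\varepsilon$ and $\omega^T\Phi<0$ off $A_\varepsilon$.*

(ii) *Let $Q$ and $Q'$ be probability measures with $dQ'/dQ\le K_*$. Draw $x_1,\dots,x_n$ independently and uniformly from $\mathcal X$, and then draw conditionally independent outcomes by one of two schemes:*

- *scheme 1 uses $Q'$ if $x_i\in A_\varepsilon$, and $Q$ otherwise;*
- *scheme 2 uses $Q'$ if $x_i\in A_0$, and $(1-\varepsilon)Q+\varepsilon Q'$ otherwise.*

*With the random sets integrated out, the total variation distance between the two laws of $(x_i,O_i)_{i\le n}$ tends to zero, uniformly in $(Q,Q')$.*

*Proof. Step 1: construction.* Put $k=\lceil42/\alpha\rceil$, $L=\lceil7(k+3)/\alpha\rceil$ and $K_0=200k^5$. Let $u=c_1\log n$, with $c_1$ chosen in Step 3, and define
$$s=\Big(\frac{K_0n}{up}\Big)^{1/6},\qquad\rho=s^{-4/k},\qquad d=\lceil s/\rho\rceil,\qquad B=\lceil ps/K_0\rceil .$$
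For large $n$ we have $n^{\alpha/7}\le s\le n^{1/9}$, $B\le n$ and $n/B\le us^5$.

Let $\mathcal X$ consist of $B$ disjoint blocks, each a copy of $\{1,\dots,d\}^k$. A *box of type $j$*, for $j=1,\dots,k^2$, is a product of $k$ independent random sides. Each side contains each of $1,\dots,d$ independently with probability $j\rho$. Let $a_1,\dots,a_{k^2}$ solve the Vandermonde system
$$\sum_ja_jj^v=1(v=k)\qquad(v=1,\dots,k^2).$$
Independently for each block and type, place a Poisson number of independent boxes, with mean
$$\mu_j(\varepsilon)=s^{-2}-s^4a_j\log(1-\varepsilon).$$
Let $A_\varepsilon$ be the union of all boxes. Take $\bar\varepsilon=s^{-6}/\{2\max(1,\max_j|a_j|)\}$. This has the stated form and ensures that $0\le\mu_j(\varepsilon)\le2s^{-2}$.

Call a block *regular* if it has at most $L$ boxes and all their sides have at most $4k^2s$ elements. By Poisson and binomial tail bounds, a block is irregular with probability at most
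$$(2k^2s^{-2})^{L+1}+kLe^{-cs}\le n^{-k-2}. \tag{A5}$$
So with probability tending to one all blocks are regular. In that case $|A_\varepsilon|/|\mathcal X|\le Ks^{-4}\le n^{-\alpha/2}$.

*Step 2: matching moments.* For a set $F$ of points in one block, let $v(F)$ be the sum over the $k$ coordinates of the number of distinct values taken. A box of type $j$ contains $F$ with probability $(j\rho)^{v(F)}$. By inclusion–exclusion,
$$\mathrm{pr}(A_\varepsilon\cap F=\emptyset)=\exp\Big\{-\sum_j\mu_j(\varepsilon)\sum_{\emptyset\ne F'\subset F}(-1)^{|F'|+1}(j\rho)^{v(F')}\Big\}.$$
Suppose that $|F|\le k$. Then $v(F')=k$ for singletons, and $k<v(F')\le k^2$ otherwise. Since $s^4\rho^k=1$, the choice of the $a_j$ gives
$$\mathrm{pr}(A_\varepsilon\cap F=\emptyset)=(1-\varepsilon)^{|F|}\,\mathrm{pr}(A_0\cap F=\emptyset).$$
Put $f_1=1_{A_\varepsilon}$ and $f_2=1-(1-\varepsilon)(1-1_{A_0})$. We have shown that $E\prod_F(1-f_1)=E\prod_F(1-f_2)$ whenever $|F|\le k$. Consequently
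$$E\prod_{x\in F}f_1(x)=E\prod_{x\in F}f_2(x)\qquad(|F|\le k). \tag{A6}$$

*Step 3: proof of* (ii). As $d^k\ge s^k\ge n^6$, the $x_i$ are distinct with probability tending to one. Fix distinct values for them. The blocks are then independent, so it suffices to add their $L_1$ distances.

Let $\zeta=dQ'/dQ-1$, so that $Q\zeta=0$ and $Q\zeta^2\le K_*$. In one block, scheme $h$ has density $E\prod_i\{1+f_h(x_i)\zeta(O_i)\}$ with respect to the product of copies of $Q$. For a set $I$ of observations in the block, put
$$m_h(I)=E\Big\{1(\text{regular})\prod_{i\in I}f_h(x_i)\Big\}.$$
The products $\prod_{i\in I}\zeta(O_i)$ are orthogonal. By (A5) and the Cauchy–Schwarz inequality, the $L_1$ distance for the block is at most
$$2n^{-k-2}+\Big[\sum_IK_*^{|I|}\{m_1(I)-m_2(I)\}^2\Big]^{1/2}. \tag{A7}$$
By (A5) and (A6), the terms with $|I|\le k$ total at most $Kn^kn^{-2k-4}$.

For $|I|>k$, use $(m_1-m_2)^2\le m_1^2+m_2^2$ and average over the $x_i$, no longer requiring them to be distinct. Since $\binom niB^{-i}\le(n/B)^i/i!$, each scheme contributes at most
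$$E\Big\{1(\text{both regular})\sum_{i>k}\frac{\xi^i}{i!}\Big\},\qquad\xi=K_*\frac nB\langle f,f'\rangle . \tag{A8}$$
Here $f$ and $f'$ are independent copies of $f_h$, and $\langle f,f'\rangle$ is the average of $ff'$ over the block.

Let $m$ be the largest size of the intersection of a side of a box of $f$ with the corresponding side of a box of $f'$, or zero if there is no such pair. Each of $f$ and $f'$ is at most $\varepsilon$ plus the sum of its box indicators. If both are regular, then
$$\langle f,f'\rangle\le\varepsilon^2+2\varepsilon L(4k^2)^ks^{-4}+L^2(m/s)^ks^{-4},$$
so that $\xi\le Ku\{s^{-5}+s(m/s)^k\}$.

If $m\le s\rho^{1/2}$, then $\xi\le Ku/s\le s^{-1/2}$. The sum in (A8) is then at most $s^{-k/2}\le n^{-3}$.

If $m>s\rho^{1/2}$, then $m\le4k^2s$ gives $\xi\le K_1um$, where $K_1$ depends only on $\alpha$ and $K_*$. Given the box types, each intersection size is binomial with mean at most $2k^4s\rho$. Hence, for integers $t>s\rho^{1/2}$,
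$$\mathrm{pr}(m\ge t,\ \text{both regular})\le kL^2(2ek^4s\rho/t)^t\le kL^2\rho^{t/3}.$$
Choose $c_1=\alpha/(12kK_1)$, so that $e^{K_1u}\le\rho^{-1/6}$. Bounding the sum in (A8) by $e^\xi$, we find that this case contributes at most
$$kL^2\sum_{t>s\rho^{1/2}}\rho^{t/6}=o(n^{-3}),$$
because $\rho\le n^{-c}$ and $s\rho^{1/2}\to\infty$.

Thus (A7) has expectation $O(n^{-3/2})$ on the event that the $x_i$ are distinct. Summing over the $B\le n$ blocks proves (ii).

*Step 4: proof of* (i). In each block, define the *hull* as the product over coordinates of the unions of the corresponding sides. It contains the part of $A_\varepsilon$ in that block, and equals it if there is at most one box. We separate the hulls from their complement by polynomials, and remove their excess points by a random projection.

For a point $x$ in block $b$ with coordinates $x^{(1)},\dots,x^{(k)}$, put $z_l(x)=(b-1)d+x^{(l)}$. The total number of boxes is Poisson with mean at most $4k^2p/(K_0s)$, and this bound tends to infinity. With probability tending to one, there are at most twice that many boxes and all blocks are regular. The $l$th sides then use at most $32k^4p/K_0\le p/(6k)$ values of $z_l$.

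Let $P_l$ be the product of $(z-z')^2$ over those values $z'$. Its degree is at most $p/(3k)$. The function $P(x)=\sum_lP_l\{z_l(x)\}$ vanishes on the hulls and is at least one elsewhere.

A *cylinder* is a subset of a block obtained by fixing some coordinates. Each point lies in at most $2^k$ cylinders. Suppose that a regular block has $r\ge2$ boxes, and that $x$ is in its hull but not in $A_\varepsilon$. For each box choose a coordinate at which $x$ leaves that box. Fixing the chosen coordinates gives a cylinder that contains $x$ and misses $A_\varepsilon$. At most $(4k^3Ls)^r$ cylinders arise in this way.

The expected number of these cylinders over all regular blocks is at most
$$B\sum_{r\ge2}(2k^2s^{-2})^r(4k^3Ls)^r\le Kp/s .$$
With probability tending to one there are at most $ps^{-1/2}$ of them. Index vectors by all cylinders. Let $e_A$ indicate the cylinders just selected, and let $e(x)$ indicate those containing $x$. Then $e_A^Te(x)$ is zero on $A_\varepsilon$ and at least one on the rest of the hulls.

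Let $\Gamma$ have $p'=\lfloor p/2\rfloor$ rows and independent $N(0,1/p')$ entries. For fixed vectors $a,a'$ and $0<t<1$, polarization and the chi-squared tail bound give
$$\mathrm{pr}\{|(\Gamma a)^T\Gamma a'-a^Ta'|>t\|a\|\|a'\|\}\le4\exp(-p't^2/8).$$
Take $t^{-2}=9\cdot2^kps^{-1/2}$. Then $(\Gamma e_A)^T\Gamma e(x)$ is within $1/3$ of $e_A^Te(x)$ for all $x$, except with probability at most $4|\mathcal X|\exp(-cs^{1/2})$. This tends to zero, since $|\mathcal X|\le n^K$.

Let $\Phi(x)$ list the powers $z_l(x)^i$ for $l\le k$ and $0\le i\le p/(3k)$, followed by $\Gamma e(x)$, and padded with zeros. The map is injective and independent of the boxes. For sufficiently large $\varrho$, the function
$$\tfrac12-(\Gamma e_A)^T\Gamma e(x)-\varrho P(x)$$
is positive on $A_\varepsilon$ and negative elsewhere. It is linear in $\Phi(x)$, which proves (i). □

Discreteness is inessential here. Given $\Phi$, only finitely many sets are separated, each with a positive margin. Adding sufficiently small independent continuous noise to $\Phi(x)$ therefore changes no label and increases no total variation distance.

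### *Proof of Theorem 2*

Choose $h=(0,h_2,h_3,0)$ with $\psi(h)\ne0$ such that $h(Z)=h_2+h_3^TZ$ satisfies
$$0<c\le h(Z)\le(1-e^{-\Delta})/2$$
almost surely in the reference model. These inequalities hold on a nonempty open set of $(h_2,h_3)$. Hence such an $h$ exists, and we may take $h_3\neq0$ when $Z$ is present.

If $p\log n<n^{1/2}$, take $X=(G,0,\dots,0)$ and compare $\beta^*$ with $\beta^*+cn^{-1/2}h$. The squared Hellinger distance per observation is at most $Kc^2/n$. For small $c$ the samples are within total variation $1/3$, and the two-point bound proves (i). Assume from now on that $p\log n\ge n^{1/2}$.

Let $\theta_g=\exp(\beta^{*T}W_g)$, fix $\nu\in(0,1/2]$, and put $\sigma=\theta_1+\nu$. For functions $0<\theta<\sigma$ and $0<a<1$ of $V$, let $Q[\theta,a]$ be the following law of $O$. The survival time has hazard $\theta\lambda^*$. The censoring time is $\min(C^*,C')$, where $C^*$ is the reference censoring time and
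$$\mathrm{pr}(C'>t\mid V)=a\exp\{-(\sigma-\theta)\Lambda^*(t)\}\qquad(t\ge0).$$
The three times are independent given $V$. Under this law,
$$\mathrm{pr}(T>t\mid V)=a\,\mathrm{pr}(C^*>t\mid V)\,e^{-\sigma\Lambda^*(t)},$$
and the subdensity of observed failures is $\theta\lambda^*(t)$ times this expression. These two functions determine the law, and they are linear in $(a,a\theta)$. Therefore
$$(1-\varepsilon)Q[\theta_1,a_1]+\varepsilon Q[\theta_0,a_0]=Q[\theta',a'], \tag{A9}$$
where $a'=(1-\varepsilon)a_1+\varepsilon a_0$ and $a'\theta'=(1-\varepsilon)a_1\theta_1+\varepsilon a_0\theta_0$.

Take $a_1=1-\nu$ and
$$a_0=a_1\,\frac{(1-\varepsilon)\{1-e^{-\varepsilon h(Z)}\}}{\varepsilon\{e^{-\varepsilon h(Z)}-e^{-\Delta}\}} .$$
Then $c\le a_0\le2/3$ for small $\varepsilon$, and $\theta'=\theta_1e^{-\varepsilon h(Z)}$. Thus $(\theta_0,\theta')$ are the relative risks belonging to the parameter $\beta^*-\varepsilon h$.

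Write $Q=Q[\theta_1,a_1]$ and $Q'=Q[\theta_0,a_0]$. Under these two laws, the hazards of $T^\circ$ and $C'$, and the atoms of $C'$ at zero, have ratios bounded above and below by constants depending on $\nu$. All cumulative hazards are bounded on $[0,\tau]$. The likelihood ratio of $\{V,C^*,\min(T^\circ,\tau),\min(C',\tau)\}$ is therefore bounded above and below, and so is $dQ'/dQ$.

Apply Lemma A1 in dimension $p-1$ with $\varepsilon=\bar\varepsilon$. Let $X=(0,\dots,0,1)$ with probability $\pi_0^*$, and otherwise let $X=\{\Phi(x),0\}$ with $x$ uniform on $\mathcal X$. Subgroup 0 consists of the first atom and the image of a set $A$, and has outcome law $Q'$. Consider two priors.

- Under the first, $A=A_\varepsilon$ and subgroup 1 has outcome law $Q$. The parameter is $\beta^*$.
- Under the second, $A=A_0$ and subgroup 1 has outcome law $Q[\theta',a']$. The parameter is $\beta^*-\varepsilon h$.

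By Lemma A1(i), each prior gives probability $1-o(1)$ to $\mathcal P_{\rm S}$, the plane having normal $(-\omega,-1)$ and threshold zero. By (A9) and Lemma A1(ii), the two mixture laws of the data are $o(1)$ apart in total variation, even if $\Phi$ is revealed. The values of $\psi$ differ by $\varepsilon|\psi(h)|$, which proves (i). If $\beta_3^*=0$, the first prior satisfies the null hypothesis and the second has $\beta_3=-\varepsilon h_3$. This proves (ii).

For (iii), give individuals at the atom $(0,\dots,0,1)$ the censoring time $C^*$ under both priors. The laws then belong to $\mathcal P_{\rm A}$ and the comparison is unchanged. The law of $(G,V,T^\circ,C)$ is within $K\nu+o(1)$ of the reference, with $K$ free of $\nu$. □

### *Proof of Theorem 3*

Condition on the pilot sample. By passing to subsequences, we may treat the convergences in Condition 4 as deterministic. We write $n$ for $n-n_0$, since their ratio tends to one. Let $\vartheta_0=(\beta,\kappa^0)$ and $w_g=w_g(\kappa^0)$, and note that $\kappa^0\to0$.

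With probability tending to one, $\mathbb P_nY(\tau)\ge c$. On this event $S^{(0)}\ge c-K\|\kappa\|$ for bounded $b$. Hence the first two derivatives of $\Psi_n$ are bounded on a ball of fixed radius about $\vartheta_0$.

*Step 1: the score.* At $\vartheta_0$, let $s^{(j)}=ES^{(j)}$, $\bar h=s^{(1)}/s^{(0)}$ and $e(t)=\sum_j\|S^{(j)}(t)-s^{(j)}(t)\|$. The compensators cancel in (2), so
$$\Psi_n(\vartheta_0)=\mathbb P_n\sum_gw_g\int(\hat H_g-\bar h)\,dM_g-\int\Big(\frac{S^{(1)}}{S^{(0)}}-\bar h\Big)\,\mathbb P_n\sum_gw_g\,dM_g .$$
The last integrand equals $(S^{(1)}-\bar hS^{(0)})/s^{(0)}+O(e^2)$.

Its linear part has mean zero at every $t$. Together with (1), this shows that it produces a V-statistic with a bounded kernel whose conditional mean given either argument is zero. That term is $O_P(n^{-1})$. Given any one observation, $e(t)^2$ has conditional mean at most $K/n$ for every $t$, and that observation's $M_g$ has bounded total variation. So the quadratic part also contributes $O_P(n^{-1})$.

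The summand in the leading term is bounded and has mean zero by (1). By Condition 4, it differs by $o(1)$ in $L_2$ from $\int(H_G-\bar H)\,dM_G$, which has mean zero and covariance $J$. Thus
$$\Psi_n(\vartheta_0)=\mathbb P_n\int(H_G-\bar H)\,dM_G+o_P(n^{-1/2}). \tag{A10}$$

*Step 2: the Jacobian.* Differentiate (2). The result involves only sample averages of bounded functions, to which the conditional second-moment bound of Step 1 applies. We may therefore replace these averages by their expectations. By (1), $E\sum_gw_g\,dN=s^{(0)}d\Lambda$. At $\vartheta_0$ this gives
$$\partial_b\Psi_n=-E\sum_gw_g\int(\hat H_g-\bar h)W_g^T\,Ye^{\eta_g}d\Lambda+o_P(1),$$
$$\partial_{\kappa_g}\Psi_n=-E\Big\{1(\hat G\ne g)\int(\hat H_g-\bar h)\,dM_g\Big\}+o_P(1).$$
Replacing $(\hat G,\hat H_g,\bar h,\kappa^0)$ by $(G,H_g,\bar H,0)$ changes these expressions by $o(1)$. Moreover, by (3),
$$E(dM_g\mid G=1-g,V)=y_{1-g}(e^{\eta_{1-g}}-e^{\eta_g})\,d\Lambda=D_g\,y_ge^{\eta_g}\,d\Lambda .$$
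The Jacobian is consequently
$$\dot\Psi_n(\vartheta_0)=-J\,\mathrm{diag}(1,\dots,1,\pi_1/\pi_0,\pi_0/\pi_1)+o_P(1). \tag{A11}$$

*Step 3: the root.* By (A10), (A11) and the bound on second derivatives, the map $\vartheta\mapsto\vartheta-\dot\Psi_n(\vartheta_0)^{-1}\Psi_n(\vartheta)$ is, with probability tending to one, a contraction of a ball of small fixed radius about $\vartheta_0$. The unique root in that ball is within $O_P(n^{-1/2})$ of $\vartheta_0$. It is the root nearest to $(\tilde\beta,0)$, because $(\tilde\beta,0)-\vartheta_0\to0$.

By Taylor expansion, $\hat\beta-\beta$ consists of the first $q$ coordinates of
$$J^{-1}\,\mathbb P_n\int(H_G-\bar H)\,dM_G+o_P(n^{-1/2}).$$
The summands are bounded, so the Lindeberg theorem applies. The replacements made in Step 2 also give $\hat J-J=o_P(1)$. □

### *Proof of Theorem 4*

Along any sequence in $\mathcal N_n(m)$, the matrix $J$ converges to its reference value. Corollary 1 thus gives the upper bound in (ii). The proof of Theorem 3, with $\hat G=G$, $\hat H_g=W_g$ and $\kappa$ fixed at zero, shows that $n^{1/2}(\hat\beta_{\rm O}-\beta)$ tends to $N(0,\mathcal I^{-1})$. Theorem 1 then gives the upper bound in (i).

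*Step 1: a parametric mixture.* For $\theta=(b,h_0,h_1)$ near zero, let $Q_{g,\theta}$ be the law of $O$ in subgroup $g$ when $\beta=\beta^*+b$, $\lambda=\lambda^*\exp(-\theta^T\bar H)$, and $(V,C)$ has its reference law. Here $\bar H$ is evaluated at the reference. Define a law $F_\theta$ for $(S,O)$ by
$$\mathrm{pr}(S=g)=\pi_g^*,\qquad O\mid S=g\ \sim\ (1-h_g)Q_{g,\theta}+h_gQ_{1-g,\theta}.$$
The ratio $dQ_{1,\theta}/dQ_{0,\theta}=e^{\delta\Delta}R(T)$ is bounded above and below. So $F_\theta$ is a probability law for all small $\theta$, including negative $h_g$, and $dF_\theta/dF_0$ has bounded first and second derivatives in $\theta$.

Direct integration using (4) gives
$$dQ_{1-g,0}/dQ_{g,0}-1=\int D_g\,dM_g .$$
The score at zero is therefore $\int(H_S-\bar H)\,dM_S$. The family is locally asymptotically normal with information $J$.

We use the Hájek–Le Cam theorem in its finite-set form (Le Cam & Yang, 2000; van der Vaart, 1998, Ch. 8 and 9). For a finite set $\Theta$, consider estimating $b$ under loss $\ell$ from $n$ observations of $F_{\theta/n^{1/2}}$, $\theta\in\Theta$, allowing randomization. The lower limit of the minimax risk is at least the minimax risk in the experiment $N(\theta,J^{-1})$, $\theta\in\Theta$. The supremum of the latter over finite $\Theta$ is $E\,\ell\{N(0,\Sigma)\}$.

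The Gaussian risk is unchanged when $\Theta$ is translated. We may therefore fix a finite $\Theta$ on which $h_0,h_1>0$.

*Step 2: embedding the mixture in the change-plane model.* In case (ii), take two independent copies $(\Phi^g,A^g_\varepsilon)$, $g=0,1$, of the construction in Lemma A1. Use $\alpha=1/2$ and dimension $\min(\lfloor p/2\rfloor,\lfloor n^{1/2}\rfloor)$. Since $n^{1/2}\bar\varepsilon\to\infty$, the values $\varepsilon_g=h_gn^{-1/2}$ are admissible for large $n$.

Draw $S$ as above and $x$ uniformly. Put $X=\{\Phi^0(x),0\}$ if $S=0$ and $X=\{0,\Phi^1(x)\}$ if $S=1$, padded with zeros. Let $G=1-S$ if $x\in A^S_{\varepsilon_S}$, and $G=S$ otherwise. Draw $O$ from $Q_{G,\theta/n^{1/2}}$. The two copies occupy disjoint coordinates, so their separating vectors combine to give one plane with normal $(\omega^0,-\omega^1)$. For large $m$, this prior gives probability $1-o(1)$ to $\mathcal N_n(m)$.

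Apply Lemma A1(ii) within each stratum, conditionally on the $S_i$. The mixture law of the data is within $o(1)$ of the law generated as follows. Draw $(S_i,O_i)$ from $F_{\theta/n^{1/2}}$. Independently draw the $\Phi^g$, the $A_0^g$ and the $x_i$. Whenever $x_i\in A_0^{S_i}$, redraw $O_i$ from $Q_{1-S_i,\theta/n^{1/2}}$.

There are $o_P(n)$ redraws. Using $Q_{1-S_i,0}$ for them costs $O(1/n)$ each in squared Hellinger distance, and hence $o(1)$ in total variation overall. After this change, the data are a randomization, not depending on $\theta$, of a sample from $F_{\theta/n^{1/2}}$.

Every estimator in the change-plane model therefore yields a randomized estimator in the parametric family. As $\ell$ is bounded, its maximum risk over $\Theta$ is at most the original maximum risk over $\mathcal N_n(m)$, plus $o(1)$. Step 1 now gives the lower bound in (ii).

For (i), fix $h_0=h_1=0$ and take $X=(S,0,\dots,0)$ with $G=S$. This parametric submodel has information $\mathcal I$, and the same theorem applies. □

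### *Proof of Theorem 5*

Let $m_n\to\infty$ with $m_n\le\log n$ and $m_n=o(p/n^{1/2})$. For $0<\varepsilon_0,\varepsilon_1\le m_nn^{-1/2}$, let $t_g$ be the upper $\varepsilon_g$ quantile of the standard normal law. Draw $u$ uniformly from the unit sphere and set
$$G=1\{(t_0+t_1)S+u^TX'\ge t_0\}.$$
Then $\mathrm{pr}(G\ne S\mid S=g,u)=\varepsilon_g$. Let $O$ have law $Q_G$, where $dQ_1/dQ_0$ is bounded above and below.

Compare this with the law $F$ under which $X'$ is independent of $(S,O)$, and $O$ given $S=g$ has law $(1-\varepsilon_g)Q_g+\varepsilon_gQ_{1-g}$. Given $u$, the likelihood ratio of one observation is $1+\{1(G\ne S)-\varepsilon_S\}\zeta_S(O)$, with $\zeta_g$ bounded.

For an independent copy $u'$ of $u$, put $r=u^Tu'$. With $\varphi$ the normal density, the Hermite expansion of an indicator gives
$$\big|\mathrm{cov}\{1(u^TX'>t_g),1(u'^TX'>t_g)\mid u,u'\}\big|\le\varphi(t_g)^2|r|+\varepsilon_gr^2 .$$
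Related bounds for small Gaussian half-spaces are used by Diakonikolas et al. (2023). By Mills' ratio, $\varphi(t_g)^2\le Km_n^2\log n/n$. The second moment under $F$ of the mixture likelihood ratio of the sample is thus at most
$$E\exp\{Km_n^2(\log n)|r|+Km_nn^{1/2}r^2\}.$$
This tends to one, since $p^{1/2}r$ is uniformly sub-Gaussian. The mixture is therefore within $o(1)$ in total variation of a sample from $F$.

For the first claim, take $Q_g=Q_{g,\theta/n^{1/2}}$ and $\varepsilon_g=h_gn^{-1/2}$. Then $F$ is $F_{\theta/n^{1/2}}$ with independent noise attached, and Step 1 of the proof of Theorem 4 applies.

For the second, take $Q_g=Q[\theta_g,a_g]$ from the proof of Theorem 2, with $\varepsilon=\varepsilon_1=m_nn^{-1/2}$ and $\varepsilon_0=n^{-2}$. Every law in the mixture has parameter $\beta^*$. By (A9), a sample from $F$ is within $o(1)$ of a sample from a change-plane model with $G=S$ and parameter $\beta^*-\varepsilon h$. Since $n^{1/2}\varepsilon\to\infty$, uniform root-$n$ consistency is impossible. □
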